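# A Direct Proof of Geometric Convergence for the Irreducible Gibbs Sampler with a Square Integrable Kernel

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Liu, Wong and Kong (1995) proved that the systematic scan Gibbs sampler converges geometrically in Pearson χ²-distance if it is irreducible, its transition density relative to the target is square integrable, and the distance is finite at some step. We give a short proof under the same conditions that uses no compactness, spectral theory or recurrence theory. A variance is written as a double integral and split into two parts, each bounded by an elementary inequality. This shows that every sweep contracts the distance by a fixed factor, which is bounded in terms of the transition densities. The corresponding theorem for the random scan follows in a few lines.

*Keywords:* FORWARD OPERATOR; GIBBS SAMPLER; IRREDUCIBILITY; ORTHOGONAL PROJECTION; PEARSON χ²-DISTANCE

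## 1. INTRODUCTION

The Gibbs sampler explores a distribution by redrawing one component at a time, and a basic question is how fast it forgets its starting point. Theorem 1 of Liu *et al.* (1995) gives a geometric rate for the systematic scan when the chain is irreducible, the kernel is square integrable and the χ²-distance is eventually finite. This paper has two aims. The first is to prove that theorem directly, from Pythagoras's theorem, the Cauchy–Schwarz inequality and elementary integration. The second is to obtain from the same calculation a bound on the rate, which the original proof does not supply.

Schervish and Carlin (1992) obtained a geometric rate under a positivity condition. Baxter and Rosenthal (1995) simplified and extended their result, treating compact operators with everywhere positive densities. Liu *et al.* (1995) did not assume positivity. Their proof uses the compactness of Hilbert–Schmidt operators, the spectral theory of non-self-adjoint compact operators, the spectral radius formula, and results of Nummelin (1984) on invariant functions. The shortest version of it known to us, which we regard as folklore, replaces the spectral theory by the fact that a compact operator attains its norm. That version must still establish compactness, extract a maximizing function and prove that invariant functions are constant. The proof below omits all three steps.

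Two of our ideas are borrowed. The inequality in lemma 2 is standard in the theory of alternating projections (Halperin, 1962; Badea *et al.*, 2011). It has been applied to the Gibbs sampler by Chlebicka *et al.* (2025) and Gaitonde and Mossel (2024). The plan of obtaining a spectral gap from quantitative irreducibility together with control of tails comes from Kusuoka (1992), Aida (1998), Hino (2000) and Gong and Wu (2006). Its first half is a weak Poincaré inequality in the sense of Röckner and Wang (2001), which Andrieu *et al.* (2022) derived from irreducibility. Miclo (2015) and Wang (2014) gave more general criteria by deeper methods. None of these results is assumed here. Our contribution is to notice that, for a square integrable kernel, the whole plan reduces to the single inequality (6) below. The reason is that one sweep sends all centred functions of unit variance under a common square integrable envelope, so no truncation is needed.

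Section 2 sets up the notation and reduces the problem to a bound on an operator norm. Section 3 proves that bound for the systematic scan, and Section 4 transfers it to the random scan. Section 5 compares the bound with the exact rate in an example.

## 2. DEFINITIONS AND BASICS

Consider a Markov chain $X_0,X_1,\dots$ with transition kernel $K$ and invariant distribution $\pi$. We use the same letter for a distribution and its density. Expectations and correlations refer to the stationary chain, and $\|Z\|^2=E(Z^2)$. Let $L_0^2(\pi)$ be the space of real square integrable functions with mean 0, with inner product $\langle t,s\rangle=E\{t(X_0)s(X_0)\}$.

**Definition 1.** The *forward operator* is $Ft(x)=E\{t(X_1)\mid X_0=x\}$. Its norm on $L_0^2(\pi)$ is written $\|F\|$.

Allowing complex functions would not change this norm, since $F$ acts separately on real and imaginary parts.

**Definition 2.** The *Pearson χ²-distance* from $p$ to $\pi$ is $\chi(p)=\|p/\pi-1\|$. It is infinite if $p$ is not absolutely continuous with respect to $\pi$.

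Let $p_n$ be the distribution after $n$ steps when the chain starts from an arbitrary distribution $p_0$. The following reduction is standard.

**Lemma 1.** If $\rho>0$ and $\|F\|\le\rho$, then, for all $n\geq 0$ and all non-zero $t,s\in L_0^2(\pi)$,

$$\chi(p_{n+1})\le\rho\,\chi(p_n),\qquad |\mathrm{corr}\{t(X_n),s(X_0)\}|\le\rho^n .$$

*Proof.* We may assume that $\chi(p_n)<\infty$, so that $u=p_n/\pi-1\in L_0^2(\pi)$. Let $F^*$ be the adjoint of $F$ on $L_0^2(\pi)$. For an event $S$, put $f=1_S-\pi(S)$. Then

$$p_{n+1}(S)-\pi(S)=\int (Ff)(1+u)\,d\pi=\langle f,F^*u\rangle=\int_S F^*u\,d\pi .$$

Hence $\chi(p_{n+1})=\|F^*u\|\le\rho\|u\|$. The second claim follows from $E\{t(X_n)s(X_0)\}=\langle F^nt,s\rangle$. ∎

## 3. SYSTEMATIC SCAN GIBBS SAMPLER

Let $\pi$ be a density for $X=\{x(1),\dots,x(d)\}$, whose components may be vectors, and let $X^{[-i]}$ be $X$ without its $i$th component. One step of the systematic scan redraws $x(1),\dots,x(d)$ in turn, each from its conditional distribution given the current values of the others. Redrawing $x(i)$ has the forward operator

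$$A_it=E\{t(X)\mid X^{[-i]}\},$$

which is an orthogonal projection in $L^2(\pi)$. A full sweep therefore has the forward operator

$$F_s=A_1A_2\cdots A_d .$$

Let $K(y\mid x)$ be the transition density of a sweep, and put $k(x,y)=K(y\mid x)/\pi(y)$ where $\pi(y)>0$. The conditions of Liu *et al.* (1995) are as follows.

(a) $\chi(p_{n_0})<\infty$ for some $n_0$.

(b) $\iint k(x,y)^2\,\pi(dx)\,\pi(dy)<\infty$.

(c) The chain is $\pi$-irreducible: for $\pi$-almost every $x$ and every $S$ with $\pi(S)>0$, there is an $m\ge1$ with $K^m(x,S)>0$.

### 3.1. Comments on Conditions

(i) By invariance, $K(x,\cdot)$ gives no mass to $\{\pi=0\}$ for $\pi$-almost every $x$. Define

$$k_1=k,\qquad k_{m+1}(x,y)=\int k_m(x,z)\,k(z,y)\,\pi(dz).$$

For $\pi$-almost every $x$, the function $k_m(x,\cdot)$ is then the density of $K^m(x,\cdot)$ with respect to $\pi$, for every $m$. Thus $k_m$ is the density of the stationary pair $(X_0,X_m)$ with respect to $\pi\times\pi$.

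(ii) Let $h(x)=\|k(x,\cdot)-1\|$, the χ²-distance after one sweep from $x$. Since $E(h^2)=\iint k^2\,d\pi\,d\pi-1$, condition (b) says exactly that $h\in L^2(\pi)$. In particular, it gives condition (a) with $n_0=1$ for $\pi$-almost every fixed starting point.

(iii) Irreducibility is usually required from every starting point. We need only the weaker form stated in condition (c). Neither positivity nor aperiodicity is assumed.

### 3.2. Convergence Result

The first lemma says that a sweep cannot move a function far without reducing its norm. It is the only place where the structure of the Gibbs sampler enters.

**Lemma 2.** For every $t\in L^2(\pi)$,

$$\|t-F_st\|^2\le d\,(\|t\|^2-\|F_st\|^2).$$

*Proof.* Put $t_{d+1}=t$ and $t_i=A_it_{i+1}$, so that $t_1=F_st$. By Pythagoras's theorem, $\|t_{i+1}-t_i\|^2=\|t_{i+1}\|^2-\|t_i\|^2$. Thus $t-F_st$ is a sum of $d$ terms whose squared norms add up to $\|t\|^2-\|F_st\|^2$. The Cauchy–Schwarz inequality completes the proof. ∎

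**Lemma 3.** Under conditions (b) and (c), there are an integer $N\ge1$ and a number $\delta>0$ such that

$$\iint_{C}\{h(x)+h(y)\}^2\,\pi(dx)\,\pi(dy)\le1,\qquad\text{where } C=\{k_1+\dots+k_N<\delta\}. \tag{1}$$

For any such $N$ and $\delta$, we have $\|F_s\|\le\rho<1$, where

$$\rho^2=1-\frac{1}{2+4dN^3/\delta}. \tag{2}$$

*Proof.* For almost every $x$, the chain started at $x$ never enters the set $\{y: k_m(x,y)=0\text{ for all }m\}$, so this set is $\pi$-null by condition (c). Hence, if $\delta=1/N$ and $N\to\infty$, the sets $C$ decrease to a $(\pi\times\pi)$-null set. Since $h\in L^2(\pi)$, dominated convergence gives inequality (1) for large $N$.

Now take $t\in L_0^2(\pi)$ with $\|t\|=1$. Put $g=F_st$ and $D=1-\|g\|^2$. By the Cauchy–Schwarz inequality,

$$|g(x)|=\left|\int t(y)\{k(x,y)-1\}\,\pi(dy)\right|\le h(x)\quad\text{almost everywhere}. \tag{3}$$

Since $g(X_0)=E\{t(X_1)\mid X_0\}$, we have $\|t(X_1)-g(X_0)\|^2=D$. Lemma 2 gives $\|g(X_1)-t(X_1)\|^2\le dD$. Therefore

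$$\|g(X_1)-g(X_0)\|\le\sqrt D+\sqrt{dD}\le2\sqrt{dD}, \tag{4}$$

and, by stationarity and the triangle inequality,

$$\iint\{g(x)-g(y)\}^2\,k_m(x,y)\,\pi(dx)\,\pi(dy)=\|g(X_m)-g(X_0)\|^2\le4dm^2D. \tag{5}$$

Write twice the variance of $g$ as a double integral. On $C$, use inequalities (3) and (1). Off $C$, use $1\le(k_1+\dots+k_N)/\delta$ and inequality (5). The result is

$$2(1-D)=\iint\{g(x)-g(y)\}^2\,\pi(dx)\,\pi(dy)\le1+\frac{4dN^3}{\delta}\,D. \tag{6}$$

Hence $D\ge1/(2+4dN^3/\delta)$, which says that $\|F_st\|\le\rho$. ∎

**Theorem 1.** Suppose that the systematic scan satisfies conditions (a), (b) and (c), and let $\rho<1$ be given by equation (2). Then $\chi(p_{n+1})\le\rho\,\chi(p_n)$ for every $n$. In particular, the Pearson χ²-distance decreases monotonically, and

$$\chi(p_n)\le\rho^{\,n-n_0}\chi(p_{n_0})<\infty\qquad (n\ge n_0).$$

Under stationarity, $|\mathrm{corr}\{t(X_0),t(X_n)\}|\le\rho^n$ for every non-constant square integrable $t$.

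*Proof.* Combine lemmas 1 and 3. ∎

*Remark 1.* Theorem 1 contains theorem 1 of Liu *et al.* (1995). Their proof shows that the spectral radius of $F_s$ is less than 1, whereas lemma 3 bounds the norm itself. Chlebicka *et al.* (2025) showed that, for the Gibbs sampler, the spectral radius is less than 1 exactly when the norm is. What the direct proof adds to the conclusion is therefore the value (2).

*Remark 2.* Liu *et al.* (1995) also state an alternative to condition (c):

(d) a function with $A_it=t$ for all $i$ is constant almost everywhere.

This is not needed for theorem 1, but it is covered, because it implies condition (c). Fix $x$ as in comment (i), and let $S=\{y:\sum_mk_m(x,y)>0\}$, so that $\pi(S)>0$. For every $m$,

$$\int k_m(x,z)K(z,S^c)\,\pi(dz)=K^{m+1}(x,S^c)=0.$$

Hence $F_s1_S\ge1_S$ almost everywhere. The two sides have the same mean, so they are equal. All the increments in the proof of lemma 2 then vanish for $t=1_S$, which gives $A_i1_S=1_S$ for all $i$. By condition (d), $\pi(S)=1$, and this is condition (c) at $x$.

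## 4. RANDOM SCAN

One step of the random scan selects the index $i$ with a fixed probability $\alpha_i>0$ and redraws $x(i)$. Its forward operator is $F_r=\sum_i\alpha_iA_i$. The next result contains theorem 3 and corollary 2 of Liu *et al.* (1995). The comparison of the two scans is of a known kind; see Chlebicka *et al.* (2025) and Gaitonde and Mossel (2024).

**Theorem 2.** Suppose that the systematic scan kernel satisfies conditions (b) and (c), and let $\rho$ be given by equation (2). Then $\|F_r\|\le\rho_r<1$, where

$$\rho_r^2=1-\frac{(1-\rho)^2}{\sum_i\alpha_i^{-1}}.$$

If also the random scan chain satisfies condition (a), then all the conclusions of theorem 1 hold for it with $\rho_r$ in place of $\rho$.

*Proof.* Take $t\in L_0^2(\pi)$ with $\|t\|=1$, and put $e_i=\|t-A_it\|$. Lemma 3 and the identity $I-F_s=\sum_iA_1\cdots A_{i-1}(I-A_i)$ give

$$1-\rho\le\|t-F_st\|\le\sum_ie_i\le\Big(\sum_i\alpha_i^{-1}\Big)^{1/2}\Big(\sum_i\alpha_ie_i^2\Big)^{1/2}.$$

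By convexity and Pythagoras's theorem,

$$\|F_rt\|^2\le\sum_i\alpha_i\|A_it\|^2=1-\sum_i\alpha_ie_i^2\le\rho_r^2 .$$

Lemma 1 gives the remaining claims. ∎

## 5. EXAMPLE

Let $x(1),x(2)\in\{-1,1\}$ and $\pi(x)=\{1+\theta\,x(1)\,x(2)\}/4$, where $0\le\theta<1$. Then

$$k(x,y)=1+\theta\,x(2)\,y(1).$$

For $t\in L_0^2(\pi)$, the function $F_st$ equals $\theta\,x(2)$ times the inner product of $t$ with the first coordinate. Hence $\|F_s\|=\theta$.

Since $k\ge1-\theta$, the set $C$ is empty for $N=1$ and $\delta=1-\theta$. Lemma 3 gives

$$1-\|F_s\|^2\ge\frac{1-\theta}{10-2\theta},$$

which is within a factor of 16 of the true value $1-\theta^2$ for every $\theta$. We do not claim such accuracy in general.

The integral in condition (b) equals $1+\theta^2<2$, although $\|F_s\|\to1$ as $\theta\to1$. No bound on the rate can therefore depend on $d$ and that integral alone. Some quantitative measure of irreducibility, such as the pair $(N,\delta)$, is unavoidable.
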